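# Tight Bounds on the Price of an Unknown Maximal Return in Entropic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regret in episodic reinforcement learning under the entropic risk measure with parameter $\beta$, when the largest attainable return $G_{\max}$ is unknown. Essakine and Vernade (2026) lowered the coefficient of $\sqrt{SAHK}$ from $e^{|\beta|H}/|\beta|$ to $e^{|\beta|G_{\max}/2}/|\beta|$, but their bound keeps an additive term exponential in the horizon $H$. We determine how far this bound can be improved. For $\beta>0$, every learner either pays order $SAHe^{\beta G}/\beta$ on an MDP with returns at most $1/\beta$, or has linear regret on an MDP with returns at most $G$. Removing the additive term therefore doubles the exponent again. A matching algorithm determines all achievable trade-offs up to logarithmic factors. Over returns up to $\bar G\le H/2$, the price of not knowing $G_{\max}$ grows like $(K/SAH)^{1/6}$ and peaks at $e^{\beta\bar G/4}$. For $\beta<0$ the additive term disappears and the price is at most polylogarithmic.

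## 1 Introduction

The entropic risk measure (Howard and Matheson, 1972) scores a random return $R$ by $\beta^{-1}\log\mathbb E e^{\beta R}$. It is risk-seeking for $\beta>0$ and risk-averse for $\beta<0$, and it can be optimized by dynamic programming. Learning it is expensive, because trajectories of exponentially small probability can decide which policy is best.

Essakine and Vernade (2026) showed that the leading exponent of this cost depends on the maximal return $G_{\max}$, which can be far smaller than the horizon. Their algorithm is not told $G_{\max}$. With $S$ states, $A$ actions and $K$ episodes, its regret is

$$
\tilde O\left(\frac{e^{|\beta|G_{\max}/2}}{|\beta|}\sqrt{SAHK}+\frac{e^{|\beta|H}}{|\beta|}S^2AH\right).\tag{1}
$$

They suggest that sparse-reward problems, where $G_{\max}$ is constant, should then be easier. On those problems, however, the second term makes (1) vacuous for exponentially many episodes. We ask whether one learner can achieve the first term alone for every $G_{\max}$. For risk-neutral bandits the answer is yes (Hadiji and Stoltz, 2020). Here it depends on the sign of $\beta$.

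Our contributions are as follows.

- **The additive term is necessary for $\beta>0$.** An instance-independent term accompanying the first term of (1) must be $\Omega(SAHe^{\beta(H-1)}/\beta)$ (Theorem 2). We attain $\tilde O(SAHe^{\beta H}/\beta)$.
- **Avoiding it doubles the exponent.** A risk-seeking learner with minimax regret on small returns has linear regret at scale $G$ for about $SAHe^{2\beta G}$ episodes. With $G$ known, this phase lasts about $SAHe^{\beta G}$ episodes (Corollary 9).
- **The whole trade-off is determined.** We characterize the achievable regret profiles (Theorem 8) and compute the price of adaptivity (Corollary 10).
- **Risk aversion avoids the trade-off.** For $\beta<0$ we remove the additive term and replace $G_{\max}$ by the optimal value (Theorem 4).

## 2 Risk-Sensitive Episodic Reinforcement Learning

An MDP $\mathcal M$ has $S$ states, $A$ actions, horizon $H$ and a fixed initial state $s_1$. Each of the $N=SAH$ triples $x=(h,s,a)$ has a deterministic reward $r_x\in[0,1]$ and a next-state law $p_x$. We write $p_xf$ and $\operatorname{Var}_xf$ for the mean and variance of $f$ under $p_x$. The learner interacts in the forward model for $K$ episodes. It knows $K$, $\beta$ and the rewards, but not the transitions.

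**Policy and value functions.** Let $Z_h^\pi(s)$ be the expectation of $\exp(\beta\sum_{i\ge h}r_i)$ when $\pi$ starts from $s$ at stage $h$, and let $V_h^\pi=\beta^{-1}\log Z_h^\pi$. The optimal quantities satisfy $Z^\star_{H+1}=1$ and

$$
U_x^\star=e^{\beta r_x}p_xZ^\star_{h+1},\qquad
Z_h^\star(s)=\begin{cases}\max_aU^\star_{h,s,a},&\beta>0,\\ \min_aU^\star_{h,s,a},&\beta<0.\end{cases}
$$

We omit the indices at $(1,s_1)$. The regret is $R(K)=\sum_{k\le K}(V^\star-V^{\pi^k})$. Our lower bounds allow randomized, history-dependent policies $\pi^k$. Our algorithm uses deterministic Markov policies.

**Maximal return.** As in Essakine and Vernade (2026), $G_{\max}(\mathcal M)$ is the largest return that has positive probability under some policy. In particular $R(K)\le KG_{\max}(\mathcal M)$.

**Definition (Regret profile).** The regret profile of a learner, and the benchmark we compare it with, are

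$$
\mathcal R_K(G)=\sup_{\mathcal M:\,G_{\max}(\mathcal M)\le G}\mathbb E_{\mathcal M}R(K),\qquad
\Phi_K(G)=\frac1{|\beta|}\sqrt{e^{|\beta|G}NK}.
$$

We focus on $G\ge1/|\beta|$, where the exponential matters. Throughout, $C$ denotes a universal constant that may change between occurrences.

**Prior bounds.** Fei et al. (2020, 2021) gave the first entropic regret bounds. Hu and Leung (2023) obtained a bound with coefficient $(e^{|\beta|H}-1)/|\beta|$ and order $\sqrt{SAK}$. Essakine and Vernade (2026) proved (1) and a lower bound matching its first term. That lower bound concerns one value of $G_{\max}$ at a time. Mortensen and Talebi (2025) and Bahrami et al. (2026) treat the discounted problem with a generative model and a known reward range.

**Adaptation in bandits.** Hadiji and Stoltz (2020) show that the minimax rate is attainable for all reward ranges at once, although logarithmic instance-dependent regret is then lost. They also observe that only the upper end of the range causes difficulty. For heavy-tailed bandits, an unknown moment bound does worsen the minimax rate (Genalti et al., 2024; Genalti and Metelli, 2026). The device of hiding a rare, large reward behind a bad arm comes from this line of work. To our knowledge, the trade-off for the entropic criterion has not been studied.

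## 3 Lower bound

Suppose an action has returned zero in $n$ trials. It may still yield return $G$ with probability about $1/n$. A risk seeker cannot dismiss this possibility until $n$ is of order $e^{\beta G}$. It pays for those trials even on MDPs where no large return exists.

**Condition A.** $S\ge6$, $A\ge2$ and $H\ge4\lceil\log_AS\rceil+9$.

**Theorem 1.** *Assume Condition A. Let $\beta>0$, $G\in[1/\beta,H/2]$ and $K\ge e^{\beta G}$. Every learner satisfies*

$$
\mathcal R_K(1/\beta)\ge\frac{Ne^{\beta G}}{300\,\beta}\qquad\text{or}\qquad\mathcal R_K(G)\ge\frac K{6\beta}.
$$

*Sketch of proof.* We use the waiting state and tree of Domingues et al. (2021), which provide $\Omega(N)$ arms. In the reference MDP all arms return zero, and waiting forever earns a return of order $1/\beta$. If the first inequality fails, some arm is tried only a small multiple of $e^{\beta G}$ times on average. We give that arm a transition of probability about $e^{-\beta G}$ to return $G$. The arm becomes optimal by a margin of order $1/\beta$, and the learner is unlikely to notice. The full proof is in Appendix C.1. ∎

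Time spent in the waiting state and the tree reduces the available return. A second construction avoids this loss and reaches the exponent $\beta(H-1)$ with the full factor $SAH$.

**Theorem 2.** *Assume Condition A. Let $\beta>0$, $1\le\lambda\le e^{\beta H/8}/(300S)$ and $K=\lceil Ne^{\beta(5H/4-1)}\rceil$. If a learner satisfies*

$$
\mathbb E_{\mathcal M}R(K)\le\lambda\,\Phi_K(G_{\max}(\mathcal M))+\Gamma\qquad\text{for every }\mathcal M,
$$

*then $\Gamma\ge SAHe^{\beta(H-1)}/(1200\beta)$.*

The proof is in Appendix C.2. The slack $\lambda$ may be exponential in $\beta H$, so for large $\beta H$ it absorbs the logarithms in (1).

We also need the single-scale lower bound of Essakine and Vernade (2026) at a prescribed $G$. Appendix C.3 proves this version.

**Proposition 3.** *Assume Condition A. For $\beta\ne0$, $G\in[1/|\beta|,H/2]$ and $K\ge Ne^{|\beta|G}$, every learner has $\mathcal R_K(G)\ge\Phi_K(G)/200$.*

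## 4 Algorithm and Matching Upper Bound

Theorem 1 forces a risk seeker to choose the largest utility $B$ it will guard against, at a cost of order $NB/\beta$. To match that cost, an algorithm must make use of a bound on the *total* return, although a state does not reveal how much reward has already been collected. It must also avoid the factor $S^2$ in (1).

Fix $B\ge1$ and $\delta\in(0,1]$, taking $B=1$ when $\beta<0$. Put $\iota=\log(6NKB/\delta)$ and $\ell=\lceil13\iota\rceil$.

**Block estimates.** Suppose $x$ has been visited $n$ times. Set $m_x=0$ if $n<\ell$. Otherwise let $m_x$ be the largest power of two with $m_x\ell\le n$. Split the first $m_x\ell$ observed successors of $x$ into $\ell$ consecutive blocks of size $m_x$, and define

$$
\mathcal L_xf=\min_{i\le\ell}\ \frac1{m_x+1}\sum_{s'\text{ in block }i}f(s').
$$

Empty sums are zero. This operator is monotone, and $\mathcal L_x(f+c)\le\mathcal L_xf+c$ for constants $c\ge0$. Taking a minimum of shrunken block means is due to Cassel et al. (2024). Cassel and Rosenberg (2026) analyze a related estimator in MDPs through Feige's inequality, as we do.

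**Remaining budget.** Along a trajectory let $W_h=\exp(\beta\sum_{i<h}r_i)$. For $\beta>0$, the *level* $j_h(s)$ is the largest value of $\lfloor\log\min\{W_h,B\}\rfloor$ over past visits to $(h,s)$, or zero if there were none. Set

$$
b_h(s)=Be^{-j_h(s)}.
$$

Thus a state that has been reached with a large accumulated reward has little budget left. For $\beta<0$ all levels stay at zero.

**Optimistic backups.** Starting from $\widetilde Z_{H+1}=1$, compute for each $x=(h,s,a)$

$$
\widetilde U_x=\begin{cases}
b_h(s)-\mathcal L_x\big[(b_h(s)-e^{\beta r_x}\widetilde Z_{h+1})_+\big],&\beta>0,\\[2pt]
\mathcal L_x\big[e^{\beta r_x}\widetilde Z_{h+1}\big],&\beta<0.
\end{cases}\tag{2}
$$

**Insight on the sign of $\beta$.** In (2), each block receives one imaginary observation of the best possible outcome, much like the pseudo-transitions of Tiapkin et al. (2022). For $\beta<0$ that outcome has exponential value zero, whatever the scale of the returns. For $\beta>0$ its value has to be supplied through $B$.

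> **Algorithm 1** (input: $\beta,B,K,\delta$). In each episode:
>
> 1. For $h=H,\dots,1$, compute (2). Let $\pi_h(s)$ maximize $\widetilde U_{h,s,a}$ if $\beta>0$ and minimize it if $\beta<0$, with a fixed tie-breaking rule. Set $\widetilde Z_h(s)=\widetilde U_{h,s,\pi_h(s)}$.
> 2. Play $\pi$, then update the samples, block sizes and levels.

Our leading term uses the divergence between tilted and nominal trajectory laws highlighted by Essakine and Vernade (2026):

$$
\chi^2(\mathcal M)=\max_\pi\frac{\operatorname{Var}^\pi(W_{H+1})}{(Z^\pi)^2}\le e^{|\beta|G_{\max}(\mathcal M)}.
$$

The maximum is over deterministic Markov policies.

**Theorem 4.** *With probability at least $1-\delta$, Algorithm 1 satisfies the following.*

1. *If $\beta>0$ and $e^{\beta G_{\max}(\mathcal M)}\le B$, then*
$$R(K)\le\frac C\beta\left(\iota^2\sqrt{\chi^2(\mathcal M)NK}+\iota^4NB\right).$$
2. *If $\beta<0$, then*
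$$R(K)\le\frac{C\iota^2}{|\beta|}\sqrt{e^{|\beta|V^\star}NK}.$$

Taking $B=e^{\beta H}$ improves $S^2$ to $S$ in (1). This matches Theorem 2 up to $e^\beta$ and logarithms.

With $\delta=1/K$, the failure event adds at most $G\le\Phi_K(G)$ to $\mathcal R_K(G)$. Hence

$$
\mathcal R_K(G)\le\begin{cases}
C\iota^4\big(\Phi_K(G)+NB/\beta\big),&\beta>0,\ e^{\beta G}\le B,\\
C\iota^2\,\Phi_K(G),&\beta<0.
\end{cases}\tag{3}
$$

## 5 Proof of Theorem 4

We treat $\beta>0$ here and $\beta<0$ in Appendix B. Draw in advance an i.i.d. sequence of successors for each triple, independently across triples, and reveal one at each visit. A *configuration* $c$ lists all block sizes and levels. Together with the samples, it determines the tables of the algorithm. Let $c^k$ be the configuration in episode $k$.

**Lemma 5 (Good event).** *For each $x$, let $f_x^\star$ be a deterministic function that is nonnegative on the support of $p_x$. Let $f_x^c\ge0$ be determined by $c$ and by the samples at stages later than that of $x$. With probability at least $1-\delta$, there are numbers $w_x^k\ge0$ such that in every episode $k$, for every $x$ and with $f_x=f_x^{c^k}$,*

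$$
\mathcal L_xf_x^\star\le p_xf_x^\star,\qquad
p_xf_x-\mathcal L_xf_x\le\sqrt{w_x^k\operatorname{Var}_xf_x}+w_x^k\,p_xf_x.\tag{4}
$$

*On the same event,*

$$
\sum_k\bar w_k\le CN\iota^4,\qquad\sum_k\zeta_k\le CN\iota.\tag{5}
$$

*Here $\bar w_k=\sum_xd_x^kw_x^k$, where $d_x^k$ is the probability that $\pi^k$ visits $x$, and $\zeta_k$ is the conditional probability that episode $k$ raises a level.*

The proof is in Appendix A. We apply the lemma with

$$
f_x^c=(b_h(s)-e^{\beta r_x}\widetilde Z_{h+1})_+,\qquad f_x^\star=b_x^\star-e^{\beta r_x}Z^\star_{h+1},
$$

where $b_x^\star$ is the maximum of $e^{\beta r_x}Z^\star_{h+1}$ on the support of $p_x$. For the rest of this section we work on the good event and assume $e^{\beta G_{\max}}\le B$.

**Lemma 6 (Optimism).** *If some policy reaches $(h,s)$ with positive probability, then $b_h(s)\ge b^\star_{h,s,a}$ for all $a$, and $\widetilde Z_h(s)\ge Z_h^\star(s)$.*

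*Proof.* Some feasible path reaches $(h,s)$ with $W_h\ge e^{j_h(s)}$. Extend it by an action $a$, a possible successor $s'$, and the highest-return feasible path from $s'$. This shows that $e^{j_h(s)}e^{\beta r_x}Z^\star_{h+1}(s')\le e^{\beta G_{\max}}\le B$, which is the first claim.

For the second, use backward induction on $h$. The induction hypothesis and the first claim give $f_x\le f_x^\star+b_h(s)-b_x^\star$ on the support of $p_x$. By (4),

$$
\mathcal L_xf_x\le p_xf_x^\star+b_h(s)-b_x^\star=b_h(s)-U_x^\star.
$$

Thus $\widetilde U_x\ge U_x^\star$. ∎

**Lemma 7 (One episode).** *For every $k$,*

$$
\beta(V^\star-V^{\pi^k})\le2\sqrt{\chi^2(\mathcal M)\,\bar w_k}+eB(4\bar w_k+2\zeta_k).
$$

*Proof.* Freeze the data, drop the index $k$, and run a fresh trajectory of $\pi$. Let $\mathbb E_h$ and $\operatorname{Var}_h$ condition on $s_1,\dots,s_h$. Let $r_h$ and $w_h$ be the values of $r_x$ and $w_x$ at the triple visited at stage $h$. Define

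$$
M_h=W_hZ_h^\pi(s_h),\qquad X_h=W_h\widetilde Z_h(s_h),\qquad X'_{h+1}=\min\{W_hb_h(s_h),X_{h+1}\}.
$$

Then $M$ is a martingale with total variance $\sigma^2=\operatorname{Var}(W_{H+1})$. Put $Y_h=X_h-M_h$ and $Y'_h=X'_h-M_h$. Lemma 6 gives $Y_1\ge Z^\star-Z^\pi$ and $0\le Y'_h\le Y_h$ for $h\ge2$. Also $Y_{H+1}=0$.

Let $\tau$ be the first $h\le H$ with $W_h\ge e^{j_h(s_h)+1}$, or $H+1$ if there is none. Then $\tau\ge2$ and $\mathbb P(\tau\le H)=\zeta$. Write $\bar B=eB$. For $h<\tau$ we have $W_hb_h(s_h)\le\bar B$, so $Y_h$ and $Y'_{h+1}$ lie in $[0,\bar B]$. In particular $Y'_\tau\le\bar B\,\mathbf 1\{\tau\le H\}$.

Define the one-step error $\epsilon_h=(Y_h-\mathbb E_hY'_{h+1})_+$. It equals $W_h(p_xf_x-\mathcal L_xf_x)_+$, so (4) gives

$$
\epsilon_h\le\sqrt{w_h\operatorname{Var}_hX'_{h+1}}+\bar Bw_h\qquad(h<\tau).\tag{6}
$$

Let $\Xi=\mathbb E\sum_{h<\tau}\epsilon_h+\bar B\zeta$. Since $Y'_h\le Y_h$, we have $Y_1\le\sum_{h<\tau}(Y_h-Y'_{h+1})+Y'_\tau$. Taking expectations gives $Y_1\le\Xi$.

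Next, for $h<\tau$,

$$
\operatorname{Var}_hY'_{h+1}\le\mathbb E_h[(Y'_{h+1})^2]-Y_h^2+2\bar B\epsilon_h.
$$

The squares telescope in the same way, so

$$
\mathbb E\sum_{h<\tau}\operatorname{Var}_hY'_{h+1}\le\bar B^2\zeta+2\bar B\,\mathbb E\sum_{h<\tau}\epsilon_h\le2\bar B\,\Xi.
$$

Now sum (6) and apply the Cauchy–Schwarz and Minkowski inequalities, using $X'=M+Y'$:

$$
\Xi\le\sqrt{\bar w}\left(\sigma+\sqrt{2\bar B\,\Xi}\right)+\bar B(\bar w+\zeta)
\le\sigma\sqrt{\bar w}+\frac\Xi2+\bar B(2\bar w+\zeta).
$$

Therefore $Z^\star-Z^\pi\le2\sigma\sqrt{\bar w}+\bar B(4\bar w+2\zeta)$. The claim follows from $\beta(V^\star-V^\pi)\le(Z^\star-Z^\pi)/Z^\pi$ and $Z^\pi\ge1$. ∎

Summing Lemma 7 over $k$, with Cauchy–Schwarz and (5), proves part 1 of Theorem 4.

## 6 Adaptive regret bounds

In this section we assume Condition A and run Algorithm 1 with $\delta=1/K$. For $\beta>0$, define

$$
F_B(G)=\begin{cases}\Phi_K(G)+NB/\beta,&e^{\beta G}\le B,\\ K/\beta,&e^{\beta G}>B.\end{cases}
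$$

Let $\mathcal G_K$ be the set of $G\in[1/\beta,H/2]$ with $Ne^{\beta G}\le K$. These are the scales at which $\Phi_K(G)\le K/\beta$.

**Theorem 8 (Achievable profiles).** *Let $\beta>0$ and $K\ge eN$.*

1. *For every learner there is $B\in[1,K/N]$ such that $\mathcal R_K\ge F_B/500$ on $\mathcal G_K$.*
2. *For every $B\in[1,K/N]$, Algorithm 1 has $\mathcal R_K\le CF_B\log^4K$ on $\mathcal G_K$.*

*Proof.* For part 1, let $B$ be the supremum of $e^{\beta G}$ over those $G\in\mathcal G_K$ with $\mathcal R_K(G)<K/(6\beta)$, and take $B=1$ if there are none. The claim holds by definition when $e^{\beta G}>B$. When $e^{\beta G}\le B$, Theorem 1 and monotonicity give

$$
\mathcal R_K(G)\ge\mathcal R_K(1/\beta)\ge\frac{NB}{300\beta}.
$$

Proposition 3 gives $\mathcal R_K(G)\ge\Phi_K(G)/200$, and the two bounds combine to prove the claim.

Part 2 follows from (3) when $e^{\beta G}\le B$. Otherwise use $\mathcal R_K(G)\le KG\le K\log K/\beta$. ∎

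In the worst case, then, estimating $G_{\max}$ from data gains at most logarithmic factors over guessing it in advance.

**Corollary 9 (The exponent doubles).** *Let $\beta>0$.*

1. *Let $G\in[1/\beta,H/2]$, $\lambda>0$ and $e^{\beta G}\le K<Ne^{2\beta G}/(300\lambda)^2$. If $\mathcal R_K(1/\beta)\le\lambda\sqrt{NK}/\beta$, then $\mathcal R_K(G)\ge K/(6\beta)$.*
2. *With $B=\max\{1,\sqrt{K/N}\}$, Algorithm 1 satisfies, for all $G\ge1/\beta$,*
$$
\mathcal R_K(G)\le C\iota^4\Phi_K(G)+GNe^{2\beta G}\qquad\text{and}\qquad\mathcal R_K(G)\le C\iota^4\,\frac{e^{\beta G}}\beta\sqrt{NK}.
$$

*Proof.* The hypotheses of part 1 rule out the first alternative of Theorem 1.

In part 2, if $e^{\beta G}\le B$, then $NB/\beta\le\Phi_K(G)$ and (3) gives both bounds. Otherwise $K<Ne^{2\beta G}$, and $\mathcal R_K(G)\le KG$ gives the first bound. The second follows from $K\le B\sqrt{NK}$ and $\beta Ge^{-\beta G}\le(1+\log B)/B$. ∎

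When $K$ is at least a quarter of its upper limit in part 1, that lower bound is at least $e^{\beta G}\sqrt{NK}/(3600\lambda\beta)$. So the coefficient $e^{\beta G}/\beta$, which has the form of the bounds that preceded (1), is optimal among learners that are minimax on small returns.

**Price of adaptivity.** Borrowing the term from Carmon and Hinder (2024), define

$$
\operatorname{Price}_K(\bar G)=\inf_{\text{learners}}\ \sup_{1/|\beta|\le G\le\bar G}\frac{\mathcal R_K(G)}{\Phi_K(G)}.
$$

**Corollary 10.** *Let $\kappa=K/N\ge e$ and $\bar G\in[1/|\beta|,H/2]$. Then $\rho/500\le\operatorname{Price}_K(\bar G)\le C\rho\log^4K$, where*

$$
\rho=\begin{cases}\max\big\{1,\ \min\{\kappa^{1/6},\ e^{\beta\bar G}\kappa^{-1/2}\}\big\},&\beta>0,\\ 1,&\beta<0.\end{cases}
$$

*For $\beta>0$, $\rho$ peaks at $e^{\beta\bar G/4}$, when $\kappa=e^{3\beta\bar G/2}$.*

*Proof.* Proposition 3 at $G=1/|\beta|$ shows that the price is at least $1/200$. Together with (3), this settles $\beta<0$.

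For $\beta>0$, put $B=\min\{\kappa^{2/3},e^{\beta\bar G}\}$, so that $\rho=\max\{1,B/\sqrt\kappa\}$. If $B<e$, then $\rho\le\sqrt e$ and the lower bound is already proved. Otherwise apply Theorem 1 with $e^{\beta G}=B$. Either the ratio at $1/\beta$ is at least $B/(300\sqrt{e\kappa})$, or the ratio at $G$ is at least $\sqrt{\kappa/B}/6$. Both exceed $B/(500\sqrt\kappa)$, since $B^{3/2}\le\kappa$.

For the upper bound, run Algorithm 1 with this $B$. Scales with $e^{\beta G}\le B$ are covered by (3). Other scales exist only when $B=\kappa^{2/3}$. For them, the trivial bound $KG$ gives a ratio of at most

$$
\beta Ge^{-\beta G/2}\sqrt\kappa\le(2+\log B)\sqrt{\kappa/B}=(2+\log B)\,\kappa^{1/6}.\qquad\blacksquare
$$

## 7 Discussions and Conclusions

For a risk-averse learner, a small maximal return makes learning easier whether or not this is known in advance. A risk-seeking learner obtains the full benefit only with prior information. Without it, the learner must pay exponentially on easy instances or accept a larger exponent on hard ones.

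Two limitations remain. First, our bounds match up to powers of $\log K$. Since $\log K\ge|\beta|G$ in the range of interest, they determine the exponents but not polynomial factors in $|\beta|G$. Second, the full characterization covers $1/|\beta|\le G\le H/2$. Theorem 2 addresses returns close to $H$, but we do not determine the complete profile there or below $1/|\beta|$.

## Appendix A. Concentration events

We prove Lemma 5 using the three inequalities stated in Appendix D.

**The optimism event.** Fix $x$ and a block size $m$. If $m=0$ or $p_xf_x^\star=0$, the first inequality of (4) is immediate. Otherwise apply (D1) to $f_x^\star/p_xf_x^\star$. Independently across blocks, each block sum is below $(m+1)p_xf_x^\star$ with probability at least $1/13$. A union bound over $x$ and $m$ gives a failure probability of at most $NK(12/13)^\ell\le\delta/6$.

**The deviation event.** This step adapts the counting of profiles by Zhang et al. (2023). A *schedule* $\mathbf c=(c^1,\dots,c^K)$ is a coordinatewise nondecreasing sequence of configurations. It is determined by the first episode, if any, at which each coordinate reaches or exceeds each of its possible positive values. The number of schedules is therefore at most

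$$
(K+1)^{N(1+\log_2K+\log B)}\le e^{CN\iota^2}.
$$

Fix a deterministic schedule. Let $D_x$ be the least $t\ge0$ such that for all $k$, with $f=f_x^{c^k}$ and block size $m=m_x^k$,

$$
p_xf-\mathcal L_xf\le\sqrt{\frac{2t\operatorname{Var}_xf}{m+1}}+\frac{(1+t)\,p_xf}{m+1}.\tag{7}
$$

Condition on the samples at stages later than that of $x$, which fixes these functions. Inequality (7) is trivial for $m=0$. For $m\ge1$, apply (D2) to each block and multiply by $m/(m+1)$. The conditional probability of $D_x>t$ is then at most $K\ell e^{-t}$. Hence the conditional mean of $e^{D_x/2}$ is at most $1+K\ell$.

The variables $D_x$ of one stage are independent given the later samples, and those samples determine all the later $D_x$. Integrating out the stages in the order $1,\dots,H$ gives

$$
\mathbb E\exp\Big(\tfrac12\sum_xD_x\Big)\le(1+K\ell)^N.
$$

By Markov's inequality and a union bound, with probability at least $1-\delta/6$ every schedule satisfies $\sum_xD_x\le CN\iota^2$. For the realized schedule set

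$$
w_x^k=\frac{2(1+D_x)}{m_x^k+1}.
$$

Then (7) implies the second inequality of (4).

**The counts event.** After $n$ visits to $x$ we have $m_x+1\ge(n+1)/(2\ell)$. Consequently

$$
\sum_k\frac{\mathbf 1\{\text{episode }k\text{ visits }x\}}{m_x^k+1}\le2\ell(1+\log K).
$$

Also, at most $SH\log B$ episodes raise a level. Apply (D3) with $t=\iota$ to these $N+1$ sequences. With probability at least $1-\delta/3$, we obtain $\sum_kd_x^k/(m_x^k+1)\le C\iota^2$ for all $x$, and $\sum_k\zeta_k\le CN\iota$.

On the intersection of the three events, $\sum_k\bar w_k\le C\iota^2\sum_x(1+D_x)\le CN\iota^4$. ∎

## Appendix B. Algorithm analysis for $\beta<0$

We use an auxiliary recursion of the kind found in Ménard et al. (2021) and Essakine and Vernade (2026). Given a configuration $c$ with greedy policy $\pi$, set $\mathring Z_{H+1}=1$ and $f_x^c=e^{\beta r_x}\mathring Z_{h+1}$, and define

$$
\mathring Z_h(s)=\min\{p_xf_x^c,\ \mathcal L_xf_x^c\}\qquad\text{at }x=(h,s,\pi_h(s)).
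$$

The function $f_x^c$ depends only on $c$ and on later samples. Apply Lemma 5 with $f_x^\star=e^{\beta r_x}Z^\star_{h+1}$. Monotonicity of $\mathcal L_x$, inequality (4) and backward induction give

$$
0\le\mathring Z_h\le\widetilde Z_h\le Z_h^\star\le1.
$$

Fix an episode and run a fresh trajectory of $\pi$, as in Lemma 7. The process $X_h=W_h\mathring Z_h(s_h)$ is a submartingale in $[0,1]$ that ends at $W_{H+1}$. Hence

$$
\mathbb E\sum_h\operatorname{Var}_hX_{h+1}\le\mathbb EW_{H+1}^2\le Z^\pi.
$$

By (4), its drift satisfies $\mathbb E_hX_{h+1}-X_h\le\sqrt{w_h\operatorname{Var}_hX_{h+1}}+w_h$. Summing and using Cauchy–Schwarz,

$$
Z^\pi-Z^\star\le Z^\pi-X_1\le\sqrt{Z^\pi\bar w}+\bar w.
$$

The left side is also at most $Z^\pi$. Considering the cases $\bar w\le Z^\pi$ and $\bar w>Z^\pi$ shows that it is at most $2\sqrt{Z^\pi\bar w}$. Since $\log y\le(y-1)/\sqrt y$ for $y\ge1$,

$$
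|\beta|(V^\star-V^\pi)=\log\frac{Z^\pi}{Z^\star}\le2\sqrt{\frac{\bar w}{Z^\star}}=2\sqrt{e^{|\beta|V^\star}\bar w}.
$$

Summing over episodes with Cauchy–Schwarz and (5) proves part 2 of Theorem 4. ∎

## Appendix C. Lower bounds

Both constructions have absorbing states $s_g$ and $s_b$, and a set $\mathcal U$ of triples called *arms*. In $\mathcal M_0$ every arm leads to $s_b$. The MDP $\mathcal M_u$ differs only in that arm $u$ leads to $s_g$ with probability $p$.

Let $\nu_u(\pi)$ be the probability that $\pi$ plays $u$, which is the same in $\mathcal M_0$ and $\mathcal M_u$. Write $\Delta_0(\pi),\Delta_u(\pi)$ for the gap $V^\star-V^\pi$ in these MDPs, and $R_0,R_u$ for the learner's expected regret. For $\beta>0$ we will use $\beta(V^\star-V^\pi)\ge1-Z^\pi/Z^\star$.

**Lemma 11 (Hidden transition).** *Let $\beta,\gamma,\theta>0$. Suppose that for all $\pi$ and $u$,*

$$
\nu_u(\pi)\le\theta,\qquad\beta\Delta_0(\pi)\ge\gamma\sum_{v\in\mathcal U}\nu_v(\pi),\qquad\beta\Delta_u(\pi)\ge\gamma(\theta-\nu_u(\pi)).
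$$

*Then some $u$ satisfies*

$$
\beta R_u\ge\gamma\theta K-\frac{\beta R_0}{|\mathcal U|}(1+p\theta K).
$$

*Proof.* Let $T_u=\sum_k\nu_u(\pi^k)\in[0,\theta K]$. Its mean is the expected number of plays of $u$. By the second hypothesis, some $u$ has $\gamma\,\mathbb E_0T_u\le\beta R_0/|\mathcal U|$.

Couple the runs on $\mathcal M_0$ and $\mathcal M_u$ so that they agree until the new transition first occurs. They separate with probability at most $p\,\mathbb E_0T_u$. Thus $\mathbb E_uT_u\le(1+p\theta K)\,\mathbb E_0T_u$. The third hypothesis gives $\beta R_u\ge\gamma(\theta K-\mathbb E_uT_u)$, and the claim follows. ∎

### C.1 Proof of Theorem 1

**Transitions.** Use the states $s_w,s_g,s_b$, with $s_w$ initial. Arrange the remaining $n=S-3$ states in an $A$-ary tree, filled level by level. Its depth is at most $d=\lceil\log_AS\rceil$. At a node, action $a$ moves to the $a$-th child if that child exists, and is an *exit* otherwise. There are $n(A-1)+1\ge SA/4$ exits.

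Let $T=\lceil H/4\rceil$. At $s_w$ in a stage $h\le T$, action 1 stays and the other actions move to the root. After stage $T$, the state $s_w$ is absorbing. An arm is specified by an entry stage and an exit, so $|\mathcal U|\ge N/16$. By Condition A, every arm is played by stage $T+d+1\le\lfloor H/2\rfloor$.

**Rewards.** Rewards are zero outside the last $\lceil H/2\rceil$ stages. Over those stages, spread a total of $G$ evenly at $s_g$ and a total of $\beta^{-1}\log(3/2)$ evenly at $s_w$. All other rewards are zero. Every reward lies in $[0,1]$, and

$$
G_{\max}(\mathcal M_0)\le1/\beta,\qquad G_{\max}(\mathcal M_u)=G.
$$

**Gaps.** Let $\Lambda=e^{\beta G}\ge e$ and $p=5/(4(\Lambda-1))\le2/\Lambda$. Waiting forever has exponential value $3/2$. An ordinary arm has value $1$, and arm $u$ has value $9/4$ in $\mathcal M_u$. Lemma 11 therefore applies with $\gamma=1/3$ and $\theta=1$.

If $\beta R_0<N\Lambda/300$, then since $K\ge\Lambda$, some $u$ has

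$$
\beta R_u\ge\frac K3-\frac{16\Lambda}{300}\cdot\frac{3K}\Lambda\ge\frac K6.\qquad\blacksquare
$$

**Remark (Best policy identification).** For $\varepsilon<\beta^{-1}\log(3/2)$, no deterministic policy is $\varepsilon$-optimal in both $\mathcal M_0$ and $\mathcal M_u$. Suppose an $(\varepsilon,\delta)$-PAC algorithm stops within $t$ episodes on $\mathcal M_0$ with probability at least $1-\delta$. The same coupling gives $1-2\delta\le\delta+pt/|\mathcal U|$, so $t\ge(1-3\delta)Ne^{\beta G}/32$.

Take $G=H/2$ and let $H$ grow, with $\beta>0$, $S$, $A$ and $\delta<1/3$ fixed. Then the sample complexity bound of Essakine and Vernade (2026) that is exponential only in $G_{\max}$ can hold only for exponentially small $\varepsilon$. This agrees with the two-term bound in their proof, but not with the range $\varepsilon\le2/(|\beta|HS)$ stated in their appendix.

### C.2 Proof of Theorem 2

Call the $n=S-2$ states other than $s_g,s_b$ *lanes*, and let one of them be initial. Put

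$$
J=\lceil H/8\rceil,\qquad q=e^{-2\beta J},\qquad\theta=q/n,\qquad\Lambda=e^{\beta(H-1)},\qquad p=\frac2{q\Lambda}.
$$

Condition A gives $H-1-2J\ge H/2$, and hence $q\Lambda\ge e^{\beta H/2}$. The assumption on $\lambda$ gives $e^{\beta J}\ge2$ and $p\le1$.

**Construction.** At stage 1 there is no reward. Every action leads to each lane with probability $\theta$, and to $s_b$ otherwise. From stage 2 on, the lanes and $s_g$ pay 1 per step, and $s_b$ pays nothing.

In a lane at stages $2,\dots,2J$, action 1 stays and the other actions lead to $s_b$. From stage $2J+1$ on, all actions lead to $s_b$. The arms are the actions other than 1 in the lanes at stages $2,\dots,J+1$. Thus

$$
|\mathcal U|=Jn(A-1)\ge N/24,\qquad G_{\max}(\mathcal M_0)=2J,\qquad G_{\max}(\mathcal M_u)=H-1.
$$

**Gaps.** Condition on entering a lane. Staying as long as possible has exponential value $1/q$, and playing an ordinary arm has value at most $e^{\beta J}\le1/(2q)$. In $\mathcal M_0$ we therefore have

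$$
Z^\star\le2,\qquad Z^\star-Z^\pi\ge\frac1{2q}\sum_u\nu_u(\pi).
$$

In $\mathcal M_u$, playing $u$ has conditional value between $2/q$ and $3/q$. There,

$$
Z^\star\le2+3/n\le3,\qquad Z^\star-Z^\pi\ge\frac{\theta-\nu_u(\pi)}q.
$$

Lemma 11 applies with $\gamma=1/(4q)$. Since $p\theta=2/(n\Lambda)$ and $K\ge n\Lambda$, some $u$ satisfies

$$
\beta R_u\ge\frac Kn\left(\frac14-\frac{72\beta R_0}{N\Lambda}\right).\tag{8}
$$

**Conclusion.** Suppose $\beta\Gamma<N\Lambda/1200$. Our choice of $K$ satisfies $N\Lambda e^{\beta H/4}\le K\le2N\Lambda e^{\beta H/4}$. The assumed guarantee on $\mathcal M_0$ gives

$$
\beta R_0\le\lambda\sqrt{NK/q}+\beta\Gamma\le\sqrt2\,\lambda N\Lambda e^{-\beta H/8}+\beta\Gamma\le\frac{N\Lambda}{600}.
$$

By (8), $\beta R_u\ge K/(8S)$. But the guarantee on $\mathcal M_u$ gives

$$
\beta R_u\le\lambda\sqrt{\Lambda NK}+\beta\Gamma\le\lambda Ke^{-\beta H/8}+Ke^{-\beta H/4}\le\frac K{150S},
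$$

a contradiction. ∎

### C.3 Proof of Proposition 3

Use the tree of Appendix C.1, with no reward at $s_w$. Put $\Lambda=e^{|\beta|G}$, $\mu=1-1/\Lambda\ge1/2$ and $\eta=\frac1{20}\sqrt{\Lambda N/K}\le\frac1{20}$. Call $s_g$ the rare outcome if $\beta>0$, and $s_b$ the rare outcome if $\beta<0$.

In the reference MDP, each arm gives the rare outcome with probability $1/\Lambda$. In alternative $u$, this probability at arm $u$ becomes $(1\pm\eta)/\Lambda$, where $\pm$ is the sign of $\beta$.

Up to a common factor, an ordinary arm has exponential value $1+\mu$, and arm $u$ has value $1+\mu\pm\mu\eta$. Waiting forever is worse than either. Hence, in alternative $u$,

$$
|\beta|(V^\star-V^\pi)\ge\left|\log\frac{1+\mu\pm\mu\eta}{1+\mu\pm\mu\eta\,\nu_u(\pi)}\right|\ge\frac{\eta\,(1-\nu_u(\pi))}5.
$$

Some arm is played at most $K/|\mathcal U|$ times in expectation in the reference MDP. Each play contributes at most $2\eta^2/\Lambda$ to the relative entropy between the two runs, by $\mathrm{kl}(y,z)\le(y-z)^2/(z(1-z))$. The chain rule and Pinsker's inequality, with $|\mathcal U|\ge N/16\ge9$, give

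$$
\frac1K\,\mathbb E_u\sum_k\nu_u(\pi^k)\le\frac1{|\mathcal U|}+\sqrt{\frac{\eta^2K}{\Lambda|\mathcal U|}}\le\frac19+\frac15<\frac12.
$$

The expected regret in alternative $u$ is thus at least $\eta K/(10|\beta|)=\Phi_K(G)/200$. ∎

## Appendix D. Concentration inequalities

**(D1) Feige's inequality** (Feige, 2006, Theorem 1). If $\xi_1,\dots,\xi_m$ are independent and nonnegative with mean 1, then $\mathbb P(\sum_i\xi_i<m+1)\ge1/13$.

**(D2) One-sided Bernstein inequality.** If $\xi_1,\dots,\xi_m$ are i.i.d. and nonnegative with mean $\mu$ and variance $\sigma^2$, then with probability at least $1-e^{-t}$,

$$
\frac1m\sum_i\xi_i\ge\mu-\sqrt{\frac{2\sigma^2t}m}-\frac{\mu t}m.
$$

This is Theorem 2.10 of Boucheron et al. (2013) applied to the variables $\mu-\xi_i\le\mu$.

**(D3) Adapted sums.** If $\xi_1,\dots,\xi_K\in[0,1]$ are adapted to a filtration $(\mathcal F_k)$, then with probability at least $1-e^{-t}$,

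$$
\sum_k\mathbb E[\xi_k\mid\mathcal F_{k-1}]\le2\sum_k\xi_k+2t.
$$

Indeed, $e^{-y}\le1-y/2$ on $[0,1]$, so $\exp\sum_k\big(\frac12\mathbb E[\xi_k\mid\mathcal F_{k-1}]-\xi_k\big)$ has mean at most 1. Markov's inequality gives the claim.
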